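# Second-Order SONC-Convexity Does Not Imply Finite Convergence of the Bounded Degree SOS+SONC Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dressler and Wang proved that, under Slater's condition, their bounded degree SOS+SONC hierarchy is exact at the first level for first-order SONC-convex problems. We show that this fails at every level for their second-order notion. We construct an explicit strongly convex polynomial in 38 variables, of very large degree, that is SONC and has a SONC Hessian form, but is not a sum of squares. When it is minimized over a box, the SOS+SONC hierarchy with large enough certificate degree is exact at the first level, while the bounded degree SOS hierarchy is never exact. After suitable arbitrarily small linear perturbations, the SOS+SONC hierarchy is not exact for any level or certificate degree either.

We also determine the two first-order classes for which Dressler and Wang proved exactness. First-order SONC-convex polynomials are, up to affine terms, the nonnegative combinations of even powers of the variables. The mixed first-order SOS+SONC condition is equivalent to SOS-convexity. This answers two of their questions.

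## 1. Introduction

For polynomials $f,g_1,\dots,g_m\in\mathbb R[x]$, consider the problem
$$
f_K^\star=\inf\{f(x):x\in K\},\qquad K=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_m(x)\ge 0\}.
$$
A basic test for a hierarchy of relaxations is whether it solves this problem in finitely many steps when the problem is certifiably convex.

The *bounded degree SOS (B-SOS) hierarchy* [Las13, LTY17] passes this test when convexity is certified by *sums of squares (SOS)*. Under Slater's condition, its first level is exact for SOS-convex data. It is immaterial whether the SOS certificate is imposed on the gradient inequality or on the Hessian, since the two conditions are equivalent [AP13].

*Sums of nonnegative circuit polynomials (SONC)* [IdW16], which originate in Reznick's agiforms [Rez89], give a second tractable certificate. Dressler and Wang [DW26] inserted the combined SOS+SONC cone of [DKS25] into the bounded degree scheme and obtained the *B-SOS+SONC hierarchy*. They defined *first-order SONC-convexity* through the gradient inequality and *second-order SONC-convexity* through the Hessian. They proved first-level exactness for the first notion and for a mixed SOS+SONC version of it, and they asked for more general convexity conditions with this property.

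The obvious candidate is the second-order notion. We show that it does not even guarantee finite convergence. There are three parts to our results.

First, we identify the classes covered by the existing theorems. First-order SONC-convex polynomials are separable, with an explicit description (Theorem 3.2). In particular, they are second-order SONC-convex, which was known only for univariate quartics [DW26, Lemma 4.14]. The mixed first-order condition coincides with SOS-convexity (Theorem 3.3). Both questions are posed in [DW26, Section 6].

Second, we construct a nonnegative second-order SONC-convex polynomial that is not SOS (Theorem 4.5). This is our main contribution. Blekherman [Ble09] proved that convex non-SOS forms exist, and Saunderson [Sau23] found an explicit quartic in 272 variables. De Klerk and Laurent [dKL11] used such forms to study Lasserre's hierarchy on convex problems. These examples do not come with a SONC certificate for the Hessian, and obtaining one is the difficulty here. Our example is not homogeneous. Its obstruction is arithmetic, in the spirit of Reznick's lattice point arguments [Rez89] and of non-normal rectangular simplices [BG99].

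Third, we apply both hierarchies to this polynomial on a box (Theorem 5.3). The SONC component turns a problem that B-SOS never solves exactly into one solved at the first level. However, there are arbitrarily small linear perturbations for which B-SOS+SONC is never exact.

Section 2 fixes notation. Section 3 treats the first-order conditions, Section 4 contains the construction, and Section 5 draws the consequences for the hierarchies. Section 6 lists open questions.

## 2. Preliminaries

We write $e_i$ for the unit vectors, $|\alpha|=\sum_i\alpha_i$, and $\{t\}$ for the fractional part of $t\in\mathbb R$. A *monomial square* is a term $cx^\alpha$ with $c\ge0$ and $\alpha\in2\mathbb N^n$.

### 2.1. Nonnegativity certificates

A *nonnegative circuit polynomial* is a monomial square or a polynomial
$$
\sum_{\alpha\in S}c_\alpha x^\alpha+cx^\beta,\qquad c_\alpha>0,\qquad |c|\le\prod_{\alpha\in S}(c_\alpha/\gamma_\alpha)^{\gamma_\alpha}.
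$$
Here $S\subseteq2\mathbb N^n$ is affinely independent with at least two elements, and $\beta=\sum\gamma_\alpha\alpha\in\mathbb N^n$ with $\gamma_\alpha>0$ and $\sum\gamma_\alpha=1$. Sums of such polynomials form the SONC cone $C$. The SOS cone is denoted by $\Sigma$. The subscript $n,2k$ restricts a cone to $n$ variables and degree at most $2k$.

The degree of a sum of nonnegative polynomials is the largest degree of a summand. Hence $(\Sigma+C)_{n,2k}=\Sigma_{n,2k}+C_{n,2k}$. The cones $\Sigma_{n,2k}$ and $C_{n,2k}$ are closed; see [Lau09] and [Dre18, Proposition 3.1.1]. Their sum is closed too, because along a convergent sequence each summand lies pointwise between zero and the sum, and so stays bounded.

We use two standard facts; compare [IdW16, MCW21].

**Lemma 2.1.** *Let $\beta=\sum_j\lambda_j\alpha_j\in\mathbb N^n$ be a convex combination of points $\alpha_j\in2\mathbb N^n$. If $c_j>0$ and $|c|\le\prod_jc_j^{\lambda_j}$, then $\sum_jc_jx^{\alpha_j}+cx^\beta\in C$.*

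*Proof.* Write $\lambda=\sum_s\mu_s\lambda^{(s)}$ as a convex combination of vertices of the polytope of all convex representations of $\beta$. Each $\lambda^{(s)}$ uses affinely independent points. Put $\Theta_s=\prod_jc_j^{\lambda_j^{(s)}}$ and $\Theta=\sum_s\mu_s\Theta_s$. The AM-GM inequality gives $\Theta\ge\prod_jc_j^{\lambda_j}\ge|c|$. Thus each
$$
\sum_j\lambda^{(s)}_jc_jx^{\alpha_j}+\frac{c\,\Theta_s}{\Theta}x^\beta
$$
is a nonnegative circuit polynomial. Average these with weights $\mu_s$ and add $\sum_j(1-\lambda_j)c_jx^{\alpha_j}$. ∎

**Lemma 2.2.** *A nonzero nonnegative circuit polynomial that vanishes at $a\in\mathbb R^n_{>0}$ is a positive multiple of*
$$
\sum_{\alpha\in S}\gamma_\alpha a^{-\alpha}x^\alpha-a^{-\beta}x^\beta. \tag{2.1}
$$
*If it also vanishes at $a'\in\mathbb R^n_{>0}$, then $a^{-\alpha}(a')^\alpha$ is the same for all $\alpha\in S$.*

*Proof.* The polynomial is not a monomial square. At a positive zero, equality holds in
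$$
\sum_\alpha c_\alpha x^\alpha\ \ge\ \prod_\alpha(c_\alpha/\gamma_\alpha)^{\gamma_\alpha}\,x^\beta\ \ge\ -cx^\beta .
$$
By the equality case of AM-GM, all numbers $c_\alpha x^\alpha/\gamma_\alpha$ equal $-cx^\beta$ there. Apply this at $a$ and at $a'$. ∎

### 2.2. The bounded degree relaxations

As in [DW26], we assume throughout that $K$ is nonempty and compact, that $0\le g_j\le1$ on $K$, and that the $g_j$ and $1-g_j$ generate $\mathbb R[x]$. Let $\Pi_d$ be the finite set of products of at most $d$ of these generators. The B-SOS+SONC bound of level $d$ and certificate degree $2k$ is
$$
p_d^k(f)=\sup\Big\{t:\ f-t-\sum_{\pi\in\Pi_d}\lambda_\pi\pi\in(\Sigma+C)_{n,2k},\ \lambda\ge0\Big\}.
$$
The B-SOS bound $q_d^k(f)$ uses $\Sigma_{n,2k}$ instead. We have $q_d^k(f)\le p_d^k(f)\le f_K^\star$. Restricting supports can only lower $p_d^k(f)$, so our negative results also cover the support-restricted relaxations of [DW26].

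### 2.3. Certificates of convexity

Let $H_f$ be the Hessian of $f$, and set
$$
G_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y),\qquad Q_f(x,y)=y^\top H_f(x)\,y.
$$
The polynomial $f$ is *first-order SONC-convex* if $G_f\in C$, *second-order SONC-convex* if $Q_f\in C$, and *SOS-convex* if $Q_f\in\Sigma$. By [AP13, Theorem 3.1], $Q_f\in\Sigma$ if and only if $G_f\in\Sigma$. The *mixed first-order condition* is $G_f\in\Sigma+C$.

Suppose Slater's condition holds and $f,-g_1,\dots,-g_m$ have degree at most $2k$. If they are SOS-convex, then $q_1^k(f)=f_K^\star$ [LTY17]. If they are first-order SONC-convex, or satisfy the mixed first-order condition, then $p_1^k(f)=f_K^\star$ [DW26, Theorem 4.15 and Remark 4.16].

## 3. First-order SONC-convexity

Since $G_f$ vanishes on the diagonal $x=y$, so does every summand in a certificate for $G_f$. Few circuit polynomials have this property.

**Lemma 3.1.** *A nonzero nonnegative circuit polynomial in $(x,y)$ that vanishes on the diagonal is a positive multiple of*
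$$
s(x,y)=\sum_{\alpha\in S}\gamma_\alpha x^\alpha y^{\mu-\alpha}-x^\beta y^{\mu-\beta}, \tag{3.1}
$$
*where $\mu\in2\mathbb N^n$ and $\beta=\sum\gamma_\alpha\alpha$ is a convex combination.*

*Proof.* Apply Lemma 2.2 with $a=(1,\dots,1)$ and $a'=(u,u)$. For every $u\in\mathbb R^n_{>0}$, the number $u^{\alpha+\alpha'}$ is the same for all outer exponents $(\alpha,\alpha')$. Hence $\alpha+\alpha'$ is a fixed vector $\mu$. It is even because outer exponents are even. ∎

**Theorem 3.2.** *A polynomial $f$ is first-order SONC-convex if and only if*
$$
f=f_0+\sum_{i=1}^n\sum_{r\ge1}c_{ir}x_i^{2r}
$$
*with $f_0$ affine and all $c_{ir}\ge0$. Every such $f$ is second-order SONC-convex and SOS-convex.*

*Proof.* Let $f=\sum f_\mu x^\mu$ and $G_f\in C$. Grade $\mathbb R[x,y]$ by $\mathbb N^n$, giving both $x_i$ and $y_i$ degree $e_i$. The component of $G_f$ of degree $\mu$ is $G_h$, where $h=f_\mu x^\mu$. By Lemma 3.1, each circuit summand of $G_f$ is homogeneous in this grading. Therefore $G_h\ge0$, so every term $h$ of $f$ is convex.

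Suppose $h\ne0$ and $|\mu|\ge2$. Then $h(x)=G_h(x,0)\ge0$, so $f_\mu>0$ and $\mu$ is even. If $h$ involved two variables, it would vanish on all coordinate axes. Their convex hull is $\mathbb R^n$, so convexity would give $h\le0$, a contradiction. Thus $f$ has the stated form.

Conversely, $x_i^{2r}-2r\,x_iy_i^{2r-1}+(2r-1)y_i^{2r}$ is a nonnegative circuit polynomial, as observed in [DW26, Example 4.4]. Hence $G_f\in C$ for every $f$ of the stated form. For such $f$, the polynomial $Q_f$ is a sum of monomial squares. ∎

For the mixed condition we expand around the diagonal, as Ahmadi and Parrilo do for sums of squares. The point is that the second-order part of (3.1) is a variance.

**Theorem 3.3.** *For every polynomial $f$, we have $G_f\in\Sigma+C$ if and only if $f$ is SOS-convex.*

*Proof.* SOS-convexity gives $G_f\in\Sigma$. Conversely, write $G_f$ as a sum of squares and nonnegative circuit polynomials. Substitute $x=y+tv$ and take the coefficient of $t^2$. For $G_f$ this coefficient is $\frac12Q_f(y,v)$.

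If $p^2$ is a summand, then $p$ vanishes on the diagonal, so $p^2$ contributes $(\nabla_xp(y,y)^\top v)^2$.

Now take a summand (3.1) and put $z_i=v_i/y_i$. The coefficient of $t^2$ in $(y+tv)^\alpha y^{\mu-\alpha}$ is
$$
\tfrac12y^\mu\Big((\alpha^\top z)^2-\sum_i\alpha_iz_i^2\Big).
$$
The terms linear in $\alpha$ cancel in (3.1). Hence $s$ contributes
$$
\tfrac12y^\mu\Big(\sum_\alpha\gamma_\alpha(\alpha^\top z)^2-(\beta^\top z)^2\Big)
=\tfrac12\sum_\alpha\gamma_\alpha\Big(y^{\mu/2}(\alpha-\beta)^\top z\Big)^2 .
$$
If $\alpha_i\ne\beta_i$, then $\mu_i>0$ and so $\mu_i\ge2$. Each expression being squared is therefore a polynomial in $(y,v)$. It follows that $Q_f\in\Sigma$. ∎

**Corollary 3.4.** *Under the hypotheses of [DW26, Theorem 4.15] or [DW26, Remark 4.16], already $q_1^k(f)=f_K^\star$.*

*Proof.* By Theorem 3.3, the polynomials $f,-g_1,\dots,-g_m$ are SOS-convex. ∎

## 4. A second-order SONC-convex polynomial that is not SOS

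The second-order condition is much less rigid. We first give rules for adding monomials without losing it. We then choose exponents for which these rules apply but no SOS decomposition exists.

### 4.1. Adding monomials to a SONC Hessian

Put $m^\alpha_{ij}=x^{\alpha-e_i-e_j}y_iy_j$. Omitting terms with coefficient zero, we have
$$
Q_{x^\alpha}=\sum_i\alpha_i(\alpha_i-1)\,m^\alpha_{ii}+2\sum_{i<j}\alpha_i\alpha_j\,m^\alpha_{ij}. \tag{4.1}
$$
The exponent of $m^\alpha_{ij}$ is
$$
(\alpha,0)+(-e_i,e_i)+(-e_j,e_j). \tag{4.2}
$$

**Definition 4.1.** For a finite set $A\subseteq2\mathbb N^n$, let
$$
A_i=\{\alpha\in A:\alpha_i>0\},\qquad R_A=\sum_{i=1}^n\sum_{\alpha\in A_i}m^\alpha_{ii}.
$$
A polynomial $h$ has *margin* $\eta>0$ on $A$ if $Q_h-\eta R_A\in C$.

Note that $R_A$ is a sum of monomial squares.

**Lemma 4.2.** *Let $n\ge2$ and $D\ge1$, and let $h$ have margin $\eta$ on $A$.*

*(i) Let $B\subseteq2\mathbb N^n$ consist of at most $n^2$ exponents of degree at most $D$. Suppose that $\alpha\in\operatorname{conv}(A_i\cup A_j)$ whenever $\alpha\in B$, $i\ne j$ and $\alpha_i\alpha_j>0$. If $0<\theta\le\eta\,n^{-8}D^{-4}$, then $h+\theta\sum_{\alpha\in B}x^\alpha$ has margin $\theta$ on $A\cup B$.*

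*(ii) Let $\beta\in\mathbb N^n$ have degree at most $D$. Suppose that $\beta\in\operatorname{conv}(A_i)$ whenever $\beta_i>0$. If $0<\theta\le\eta D^{-2}$, then $h-\theta x^\beta$ is second-order SONC-convex.*

*Proof.* (i) Put $W=\frac\eta2R_A+\theta R_B$. For $\alpha\in B_i$ we have $\alpha_i(\alpha_i-1)\ge2$. By (4.1), the Hessian form of the new polynomial is therefore a SONC polynomial plus
$$
2W+2\theta\sum_{\alpha\in B}\sum_{i<j}\alpha_i\alpha_j\,m^\alpha_{ij}.
$$
Since $\theta\le\eta/2$, one copy of $W$ equals $\theta R_{A\cup B}$ plus monomial squares. We divide the other copy among the at most $n^4$ mixed terms. It suffices to show that
$$
n^{-4}W+2\theta\alpha_i\alpha_j\,m^\alpha_{ij}\in C \tag{4.3}
$$
for $\alpha\in B$ and $i<j$ with $\alpha_i\alpha_j>0$.

Write $\alpha=\sum_{\xi\in A_i}\lambda_\xi\xi+\sum_{\xi\in A_j}\lambda'_\xi\xi$ as a convex combination, and let $\mu=\sum\lambda_\xi$. Assign weights to monomials of $W$ as follows:

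| monomial | $m^\xi_{ii}$, $\xi\in A_i$ | $m^\xi_{jj}$, $\xi\in A_j$ | $m^\alpha_{ii}$ | $m^\alpha_{jj}$ |
|---|---|---|---|---|
| weight | $\lambda_\xi/2$ | $\lambda'_\xi/2$ | $(1-\mu)/2$ | $\mu/2$ |

The indices $ii$ and $jj$ each receive total weight $\frac12$. By (4.2), the weighted mean of the exponents is the exponent of $m^\alpha_{ij}$.

Half of the weight lies on terms of $R_A$ and half on terms of $R_B$. So the weighted geometric mean of their coefficients in $n^{-4}W$ is
$$
n^{-4}\sqrt{\eta\theta/2}\ \ge\ \theta D^2/\sqrt2\ \ge\ 2\theta\alpha_i\alpha_j .
$$
Lemma 2.1 gives (4.3).

(ii) Let $m^\beta_{ij}$ occur in $Q_{x^\beta}$, possibly with $i=j$. Average a convex representation of $\beta$ over $A_i$ with one over $A_j$. By (4.2), this writes the exponent of $m^\beta_{ij}$ as a convex combination of exponents of $R_A$. Lemma 2.1 gives $R_A-m^\beta_{ij}\in C$.

The coefficients of $Q_{x^\beta}$ are nonnegative and sum to $|\beta|(|\beta|-1)\le D^2$. Hence $\eta R_A-\theta Q_{x^\beta}\in C$. Add $Q_h-\eta R_A$. ∎

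### 4.2. Exponents with two missing weighted degrees

Let $n=38$. Fix an integer $M\ge500$ and distinct primes $\ell_1,\dots,\ell_{37}>M$. Set
$$
b_i=\lfloor2\ell_i/3\rfloor\quad(1\le i\le26),\qquad b_i=\lfloor3\ell_i/4\rfloor\quad(27\le i\le37).
$$
Let $L'=\ell_1\cdots\ell_{37}$, and define the integer $P$ by
$$
\frac P{L'}=26-\sum_{i=1}^{37}\frac{b_i}{\ell_i}.
$$
Since $0<b_i<\ell_i$, no $\ell_i$ divides $P$. Let $\ell_{38}$ be the least integer greater than $M$ with $P\ell_{38}\equiv1\pmod{L'}$, and put $b_{38}=(P\ell_{38}-1)/L'$. The numbers $\ell_1,\dots,\ell_{38}$ are pairwise coprime. Write
$$
L=\prod_{i=1}^{38}\ell_i,\qquad c_i=\frac{b_i}{\ell_i},\qquad u_i=x_i^{\ell_i},\qquad w(\alpha)=\sum_{i=1}^{38}\frac{\alpha_i}{\ell_i}.
$$
We call $w(\alpha)\in\frac1L\mathbb Z$ the *weight* of $x^\alpha$.

**Lemma 4.3.** *We have $0<c_i<1$ for all $i$, and:*

*(i) $w(b)=26-1/L$;*

*(ii) $c_i+c_j>1$ for $i\ne j$;*

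*(iii) $\sum_i\{3c_i\}>28$ and $\sum_i\{4c_i\}>28$.*

*Proof.* By construction $c_{38}=P/L'-1/L$, which is (i).

For $i\le37$, write $c_i=\frac23-\delta_i$ or $c_i=\frac34-\delta_i$, according to the definition of $b_i$. Then $0<\delta_i<1/500$, so $\delta=\sum\delta_i<0.074$. We get
$$
c_{38}=26-\tfrac{52}3-\tfrac{33}4+\delta-\tfrac1L=\tfrac5{12}+\delta-\tfrac1L\in(0.4,\,0.5).
$$
All other $c_i$ lie in $(0.66,\,0.75)$, which proves (ii). Finally,
$$
\sum_{i\le37}\{3c_i\}=26+\tfrac{11}4-3\delta>28,\qquad
\sum_{i\le37}\{4c_i\}=\tfrac{52}3+11-4\delta>28. \qquad∎
$$

Property (ii) will give convexity. Property (iii) creates a gap in the weights.

**Lemma 4.4.** *No monomial has weight $28-3/L$ or $28-4/L$. Every monomial of weight $28-1/L$ has the form $x^bu_iu_j$.*

*Proof.* Suppose $w(\alpha)=28-t/L$ with $t\in\{1,3,4\}$. Then $w(\alpha-tb)$ is an integer. Multiplying by $L$ and reducing modulo $\ell_i$ shows that $\ell_i$ divides $\alpha_i-tb_i$. Since $\alpha_i\ge0$, we obtain
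$$
\alpha_i/\ell_i\in\{tc_i\}+\mathbb N\quad\text{for all }i.
$$
For $t=3,4$, Lemma 4.3(iii) then gives $w(\alpha)>28$, a contradiction. For $t=1$, the monomial $x^\alpha$ is $x^b$ times a monomial in $u$. That monomial has degree two by Lemma 4.3(i). ∎

### 4.3. The construction

Let $D=56\max_i\ell_i$ and $\varepsilon=38^{-8}D^{-4}$. We use a variant of the Choi–Lam form [CL77],
$$
\Phi(u)=u_1^2u_2^2+u_1^2u_3^2+u_2^2u_3^2+u_4^4-\varepsilon\,u_1u_2u_3u_4,
$$
and define
$$
F=\sum_{i=1}^{38}x_i^2+\sum_{i=1}^{38}u_i^{56}+\varepsilon\sum_{i\ne j}u_i^2u_j^{54}+\varepsilon^2x^{2b}\,\Phi(u). \tag{4.4}
$$
The third sum runs over ordered pairs. All terms have weight at most $56$, so $\deg F=D$.

**Theorem 4.5.** *The polynomial $F$ is SONC, second-order SONC-convex and strongly convex. However, $F+r\notin\Sigma$ for every polynomial $r$ of degree at most $M$.*

*Proof.* Let $B^2$ be the set of exponents of the four positive terms of $x^{2b}\Phi(u)$. Let $\beta$ be the exponent of its negative term. The points of $B^2$ are even and $\beta$ is their barycenter. Lemma 2.1 shows that $x^{2b}\Phi(u)\in C$, and hence $F\in C$.

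*Step 1: the terms in two variables.* The polynomial $h_0=\frac12\sum x_i^2+\sum u_i^{56}$ has margin $1$ on
$$
A^0=\{2e_i,\ 56\ell_ie_i:1\le i\le38\}.
$$
Let $B^1=\{2\ell_ie_i+54\ell_je_j:i\ne j\}$. Each of these points lies on the segment from $56\ell_ie_i\in A^0_i$ to $56\ell_je_j\in A^0_j$. By Lemma 4.2(i),
$$
h_1=h_0+\varepsilon\sum_{i\ne j}u_i^2u_j^{54}
$$
has margin $\varepsilon$ on $A^1=A^0\cup B^1$.

*Step 2: the positive terms of $x^{2b}\Phi$.* Use the coordinates $z_i=\alpha_i/(2\ell_i)$ on exponents. In these coordinates, $A^1_i$ contains $e_i/\ell_i$ and the points $e_i+27e_j$ for all $j$, including $j=i$. Its convex hull thus contains $e_i$, and therefore the simplex
$$
e_i+T,\qquad T=\{v\in\mathbb R^{38}_{\ge0}:|v|\le27\}.
$$
A point $z$ of $B^2$ satisfies $z\ge c$ coordinatewise and $|z|=28-1/L$. For $i\ne j$, Lemma 4.3(ii) shows that
$$
v=z-c_ie_i-(1-c_i)e_j\in T.
$$
Consequently,
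$$
z=c_i(e_i+v)+(1-c_i)(e_j+v)\in\operatorname{conv}(A^1_i\cup A^1_j).
$$
By Lemma 4.2(i), $h_2=h_1+\varepsilon^2\sum_{\alpha\in B^2}x^\alpha$ has margin $\varepsilon^2$ on $A^2=A^1\cup B^2$.

*Step 3: the negative term.* All entries of the points of $B^2$ are positive. So $\beta\in\operatorname{conv}(B^2)\subseteq\operatorname{conv}(A^2_i)$ for every $i$. By Lemma 4.2(ii), the polynomial
$$
h_2-\varepsilon^3x^\beta=F-\tfrac12\sum_ix_i^2
$$
is second-order SONC-convex. Thus $Q_F-\sum y_i^2\in C$, which proves both convexity claims.

*Step 4: the obstruction.* Suppose $F+r=\sum_sp_s^2$. The monomials of $r$ and of $\sum x_i^2$ have weight less than $1$. All other terms of $F$ have weight $56$ or $56-2/L$.

Squares of components of highest weight cannot cancel, so every monomial of every $p_s$ has weight at most $28$. Let $p_{s,t}$ be the component of $p_s$ of weight $28-t/L$, for $t\in\mathbb N$. By Lemma 4.4, $p_{s,3}=p_{s,4}=0$. Comparing components of weight $56-4/L$ gives
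$$
0=\sum_s\big(p_{s,2}^2+2p_{s,1}p_{s,3}+2p_{s,0}p_{s,4}\big)=\sum_sp_{s,2}^2 .
$$
Hence all $p_{s,2}$ vanish. Comparing components of weight $56-2/L$ now gives
$$
\varepsilon^2x^{2b}\Phi(u)=\sum_s\big(p_{s,1}^2+2p_{s,0}p_{s,2}\big)=\sum_sp_{s,1}^2 .
$$
By Lemma 4.4, $p_{s,1}=\varepsilon x^bP_s(u)$ for quadratic forms $P_s$. Since the $u_i$ are algebraically independent, $\Phi=\sum_sP_s^2$.

This is excluded by the argument of Choi and Lam. Set $u_5=\dots=u_{38}=0$. For $i\le3$, the form $\Phi$ has no term $u_i^4$, so no $P_s$ contains $u_i^2$. It also has no term $u_i^2u_4^2$, so no $P_s$ contains $u_iu_4$. The remaining monomials are $u_1u_2$, $u_1u_3$, $u_2u_3$ and $u_4^2$. No two of them have product $u_1u_2u_3u_4$, a contradiction. ∎

## 5. Failure of finite convergence

### 5.1. Linear perturbations

Adding a linear term leaves the Hessian unchanged but moves the minimizer. The next result shows that this can remove the entire benefit of the SONC cone.

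**Proposition 5.1.** *Let $h\notin\Sigma$ satisfy $h(0)=0$ and $\nabla h(0)=0$. Then*
$$
\Omega_h=\{a\in\mathbb R^n:G_h(\cdot,a)\notin\Sigma+C\}
$$
*is open, and its closure contains the origin.*

*Proof.* Fix $k\geq 1$ with $2k\ge\deg h$. The set is open because $(\Sigma+C)_{n,2k}$ is closed.

By separation, there is a linear functional $\Lambda$ on polynomials of degree at most $2k$ with $\Lambda\ge0$ on $\Sigma_{n,2k}$ and $\Lambda(h)<0$. After adding a small positive multiple of evaluation at $(1,\dots,1)$, we may also assume $\Lambda(x^\alpha)>0$ for all even $\alpha$.

Let $\omega_i=(2k+1)^{i-1}$, so that $\alpha\mapsto\omega^\top\alpha$ is injective on exponents of degree at most $2k$. Put $a=(\tau^{\omega_1},\dots,\tau^{\omega_n})$ with $\tau>0$. On the polynomial (2.1), $\Lambda$ takes the value
$$
\sum_{\alpha\in S}\gamma_\alpha\Lambda(x^\alpha)\,\tau^{-\omega^\top\alpha}-\Lambda(x^\beta)\,\tau^{-\omega^\top\beta}.
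$$
This is positive for small $\tau$, because $\max_{\alpha\in S}\omega^\top\alpha>\omega^\top\beta$. There are only finitely many pairs $(S,\beta)$ of degree at most $2k$. By Lemma 2.2, for all small $\tau$ the functional $\Lambda$ is nonnegative on every nonnegative circuit polynomial of degree at most $2k$ that vanishes at $a$.

Since $G_h(a,a)=0$, every summand in an SOS+SONC decomposition of $G_h(\cdot,a)$ vanishes at $a$. Such a decomposition would therefore give $\Lambda(G_h(\cdot,a))\ge0$. But $G_h(\cdot,a)\to h$ as $\tau\to0$, and $\Lambda(h)<0$. Hence $a\in\Omega_h$ for all small $\tau$. ∎

### 5.2. The two hierarchies on a box

The following lemma adapts Lasserre's observation on interior minimizers for LP relaxations [Las02].

**Lemma 5.2.** *Suppose $f$ attains its minimum on $K$ at a point $a$ with $0<g_j(a)<1$ for all $j$. If $p_d^k(f)=f_K^\star$, then $f-f_K^\star\in\Sigma+C$. If $q_d^k(f)=f_K^\star$, then $f-f_K^\star\in\Sigma$.*

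*Proof.* For a feasible pair $(t,\lambda)$, evaluation at $a$ gives
$$
0\le\sum_{\pi\in\Pi_d}\lambda_\pi\pi(a)\le f_K^\star-t.
$$
All $\pi(a)$ are positive. Along a feasible sequence with $t\to f_K^\star$, we therefore have $\lambda\to0$. The certificates converge to $f-f_K^\star$, and both cones are closed. ∎

Let $K=[-1,1]^{38}$, described by the constraints $(1\pm x_i)/2\ge0$. These are affine, Slater's condition holds, and the assumptions of Section 2.2 are satisfied. With $F$ as in (4.4), put
$$
F_a(x)=G_F(x,a)=F(x)-F(a)-\nabla F(a)^\top(x-a).
$$
Each $F_a$ has the same Hessian as $F$. It is thus strongly convex and second-order SONC-convex, with minimum $0$ at $a$. Moreover, $F_a\to F$ as $a\to0$.

**Theorem 5.3.** *There is an open set $\Omega\subseteq(-1,1)^{38}$, whose closure contains the origin, such that the following hold.*

*(i) We have $p_1^k(F)=F_K^\star$ whenever $2k\ge D$. In contrast, $q_d^k(F)<F_K^\star$ for all $d$ and $k$, and $q_d^k(F)=-\infty$ for $d\le M$.*

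*(ii) For every $a\in\Omega$ and all $d,k\in\mathbb N$,*
$$
p_d^k(F_a)<\min_KF_a .
$$

*(iii) Let $a\in\Omega$. Replace $K$ by the box $K_\rho$ with constraints $\frac12\big(1\pm(x_i-a_i)/\rho\big)\ge0$. There is $\kappa>0$ such that, for all $k$ and all $0<\rho\le1$,*
$$
\min_{K_\rho}F_a-p_1^k(F_a)\ \ge\ \frac\kappa\rho\Big(\max_{K_\rho}F_a-\min_{K_\rho}F_a\Big).
$$

*Proof.* Take $\Omega=\Omega_F\cap(-1,1)^{38}$. By Theorem 4.5 and Proposition 5.1, it is open and its closure contains the origin.

(i) We have $F_K^\star=F(0)=0$ and $F\in C_{38,D}$, so $(t,\lambda)=(0,0)$ is feasible for $p_1^k(F)$. Since $F\notin\Sigma$, Lemma 5.2 gives $q_d^k(F)<0$. For $d\le M$, the polynomial $t+\sum\lambda_\pi\pi$ has degree at most $M$. Theorem 4.5 then shows that the B-SOS relaxation is infeasible.

(ii) This follows from Lemma 5.2, since $F_a\notin\Sigma+C$.

(iii) Let $(t,\lambda)$ be feasible at level one, and put $E=\sum\lambda_\pi\pi$. Then $E$ is affine and nonnegative on $K_\rho$, so $\rho|\partial_iE|\le E(a)$ for all $i$. Evaluating the certificate at $a$ gives $0\le E(a)\le-t$. Hence the coefficients of $t+E$ are $O(|t|/\rho)$, uniformly in $k$ and $\rho$.

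On the other hand, $F_a-t-E$ lies in the closed cone $(\Sigma+C)_{38,D}$, from which $F_a$ has positive distance. Therefore $-t\ge\kappa'\rho$ for a constant $\kappa'>0$. Since $F_a$ and its gradient vanish at $a$, we also have $\max_{K_\rho}F_a=O(\rho^2)$. The claim follows. ∎

Part (iii) shows that the first-level error can exceed the whole range of the objective by any factor.

**Remark 5.4.** No such example exists in degree at most four. Let $\deg f\le4$ and $Q_f\in C$. Each circuit summand lies pointwise between $0$ and $Q_f$. So it is a quadratic form in $y$ of degree at most two in $x$.

Homogenize with a variable $x_0$, and consider a summand that is not a monomial square. Its inner monomial is some $x_rx_sy_iy_j$, and its outer monomials are among $x_r^2y_i^2$, $x_r^2y_j^2$, $x_s^2y_i^2$ and $x_s^2y_j^2$. Their exponents are the vertices of a rectangle or segment centered at the inner exponent. A circuit must therefore use exactly two opposite vertices, and the summand is a binomial square plus a monomial square. Hence $f$ is SOS-convex.

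## 6. Conclusion

The three convexity conditions introduced in [DW26] are now settled with respect to exactness. The two first-order conditions imply SOS-convexity, so B-SOS is already exact under them. The second-order condition contains problems on which the SONC component is essential, but it does not imply finite convergence, even for a strongly convex objective on a box.

Two questions remain. First, the degree of $F$ is very large, and we have not minimized the number of variables. By Remark 5.4 a counterexample has degree at least six, and we do not know whether six is possible.

Second, our construction uses terms of different weights. We do not know whether every second-order SONC-convex *form* of positive even degree is SOS. Such forms are SONC by [DW26, Theorem 4.9].
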